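\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Least squares volatility change point estimation for diffusion processes with an unknown measurable diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar process with diffusion coefficient $\sqrt\theta\,\sigma(x)$ is sampled $n$ times on a fixed interval, during which $\theta$ moves from $\theta_1$ to $\theta_2$ at an unknown instant. Neither the drift nor $\sigma$ is known, and $\sigma$ is only a Borel function, locally bounded away from zero and infinity. We construct a weighted least squares estimator of the change point with the same rate and the same limit distribution as when the coefficients are known. This holds as soon as $n(\theta_2-\theta_1)^2\to\infty$, a condition which is necessary even for Brownian motion. The rate is uniform over all coefficients obeying given bounds, and $\theta_2/\theta_1$ is estimated at rate $\sqrt n$. No smoothness, ergodicity or Euler approximation is used.
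\end{abstract}

\section{Introduction}
Dating a break in variability is a classical problem for independent data and time series; see Incl\'an and Tiao (1994) and Cs\"org\H{o} and Horv\'ath (1997). For a diffusion the variability also moves with the state, and this movement has to be told apart from the break.

De Gregorio and Iacus (2008) adapted the least squares method of Bai (1994) to a diffusion with coefficient $\sqrt\theta\,\sigma(x)$. For a change of size $\vartheta_n\to0$ with $n\vartheta_n^2/\log n\to\infty$, they obtained the rate $(n\vartheta_n^2)^{-1}$ and a limit law given by the maximizer of a two-sided Brownian motion with drift. They work with the Euler scheme and with known, continuously differentiable coefficients, and allow an unknown drift when $\sigma$ is constant. Iacus and Yoshida (2012) treated multidimensional It\^o processes with unknown drift, and Tonaki {\it et al.} (2021) treated ergodic diffusions. In both papers the diffusion coefficient is at least H\"older continuous and is known up to a finite dimensional parameter.

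Two lines of work dispense with a parametric form. Chen {\it et al.} (2005) combine least squares with nonparametric estimation of the variance function for time series, a setting where long run averaging is available. On a fixed interval, Bibinger {\it et al.} (2017) let the volatility be any process which is $\alpha$-H\"older in time, and show that the smallest detectable jump is then of order $(\log n/n)^{\alpha/(2\alpha+1)}$. The process $\sigma(X_t)$ has in general $\alpha<1/2$ even for smooth $\sigma$, so this approach needs changes larger than $n^{-1/4}$.

We show that, in the model of De Gregorio and Iacus, nothing is lost asymptotically by not knowing $\sigma$. Their limit theorem holds for an estimator that uses the data alone, with $\sigma$ merely measurable, with unknown drift, and in the whole range $n\vartheta_n^2\to\infty$. The estimator exploits the fact that a scalar diffusion returns after the change to levels it has visited before.

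The model and the estimator are described in Section \ref{sec:model}, and the main results are in Section \ref{sec:asy}. Section \ref{sec:loc} removes the global bounds on the coefficients. Proofs are deferred to the Appendix.

\section{The weighted least squares estimator}\label{sec:model}
On a filtered probability space satisfying the usual conditions, with a Brownian motion $W$, let
\begin{equation}\label{sde}
\de X_t=b_t\,\de t+\sqrt{\theta(t)}\,\sigma(X_t)\,\de W_t,\qquad X_0=x_0\in\mathbb R,\quad 0\le t\le T .
\end{equation}
Here $b$ is progressively measurable, $\sigma$ is a positive Borel function, $\theta(t)=\theta_1$ for $t\le t^*$ and $\theta(t)=\theta_2$ for $t>t^*$. The data are the values of $X$ at $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T/n$ and $T$ is fixed. As $\sigma$ is unknown, $\theta_1$ and $\theta_2$ are identified only through their ratio. We put
$$
\rho=\theta_2/\theta_1,\qquad \delta=\rho-1,\qquad \tau_0=t^*/T,\qquad k_0=\lfloor n\tau_0\rfloor .
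$$
All the ingredients of \eqref{sde}, except $T$, may depend on $n$. Until Section \ref{sec:loc} we assume the following, for a constant $K\ge3$ that need not be known.
\begin{itemize}
\item[A1.] $K^{-1}\le\sigma^2\le K$, $|b|\le K$, $\theta_1,\theta_2\in[K^{-1},K]$ and $\tau_0\in[K^{-1},1-K^{-1}]$.
\end{itemize}

Rescale the process as $Y_t=X_{t\Delta_n}/\sqrt{\Delta_n}$, so that $Y_0,\dots,Y_n$ are observed. The intervals $[j,j+1)$, $j\in\mathbb Z$, are called {\it cells}, and $c(x)$ is the cell containing $x$. A {\it step function} is a function which is constant on each cell. We write $\langle f,g\rangle$ and $\|f\|$ for the inner product and norm of $L^2=L^2(\mathbb R,\de x)$. Define
$$
V_i[f]=2\int_{Y_{i-1}}^{Y_i}(Y_i-y)f(y)\,\de y ,
$$
so that $V_i[1]=(Y_i-Y_{i-1})^2$. To a set $A$ of indices we attach the step functions
$$
N_A(x)=\sum_{j\in A}1_{c(x)}(Y_{j-1}),\qquad S_A(x)=\sum_{j\in A}V_j[1_{c(x)}].
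$$
The first counts visits to a cell. The second is the integral over the cell of the discrete Tanaka approximation of local time; see Perkowski and Pr\"omel (2015).

The ratio $S_A/N_A$ is a variant of the estimator of Florens-Zmirou (1993). Within one regime it approximates $\theta$ times the harmonic mean of $\sigma^2(\sqrt{\Delta_n}\,\cdot)$ over the cell. That unknown mean is common to both regimes. We eliminate it with cross products, as Mantel and Haenszel (1959) eliminate stratum effects. There are three steps.

\paragraph{A window around the change.}
For integers $q\ge1$ with $8^q\le n$, let $s_q=\lfloor 8^{-q}n\rfloor$ and $l_q=2^qs_q$. For each multiple $k$ of $s_q$ in $[l_q,n-l_q]$ let
$$
D_{q,k}=\langle N_A,S_B\rangle-\langle S_A,N_B\rangle,\qquad A=(k-l_q,k],\quad B=(k,k+l_q].
$$
Let $\hat q$ be the largest $q$ such that $\max_k|D_{q,k}|>16^ql_q$, and let $\tilde k$ maximize $|D_{\hat q,k}|$. Put $l=l_{\hat q}$ and $p=l(\lfloor\tilde k/l\rfloor-3)$.

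\paragraph{The size of the change.}
Now take $A=(0,p]$ and $B=(p+6l,n]$, and set
\begin{equation}\label{rhohat}
\hat\rho=\frac{\langle N_A,S_B\rangle}{\langle S_A,N_B\rangle}.
\end{equation}

\paragraph{The instant of the change.}
With the same $A$, let $w_i=S_A(Y_{i-1})$ for $p+l<i\le p+6l$, and let $\bar w$ be the average of these $5l$ weights. For $p+l\le k\le p+6l$ put
\begin{equation}\label{U}
U(k)=\frac{\hat\rho-1}{2\bar w}\sum_{i=p+l+1}^k\Big(V_i[N_A]-\frac{1+\hat\rho}2\,w_i\Big).
\end{equation}
This is a least squares criterion. Indeed, if the weights are positive and $\hat Z_i^2=V_i[N_A]/w_i$, then $4\bar wU(k)$ differs by a term free of $k$ from
$$
\sum_{i=p+l+1}^{k}w_i(\hat Z_i^2-1)^2+\sum_{i=k+1}^{p+6l}w_i(\hat Z_i^2-\hat\rho)^2 .
$$
Our estimator and its Pitman-type companion are
$$
\hat\tau=\frac{\hat k}n,\quad \hat k=\arg\min_kU(k),\qquad\qquad
\check\tau=\frac1n\,\frac{\sum_kk\,e^{-U(k)}}{\sum_ke^{-U(k)}}.
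$$
Ties are resolved by the smallest index. If $\hat q$ does not exist, if $A$ or $B$ is empty, or if a denominator in \eqref{rhohat} or \eqref{U} vanishes, we set $\hat\tau=\check\tau=0$ and $\hat\rho=1$. The numbers $8$ and $16$ are chosen to keep the proofs short, and are not tuned for finite samples.

\section{Asymptotic properties of the estimator}\label{sec:asy}
We begin with the rate. Let $\mathcal C_K$ be the class of all models satisfying A1.

\begin{theorem}\label{th:rate}
We have
$$
\lim_{M\to\infty}\ \sup_n\ \sup_{\mathcal C_K}\ P\big(n\delta^2|\hat\tau-\tau_0|>M\big)=0 .
$$
\end{theorem}

The supremum includes coefficients $\sigma$ that oscillate on scales much finer than one increment of the data. For the limit laws we use two more conditions.
\begin{itemize}
\item[A2.] $n\delta^2\to\infty$.
\item[A3.] The function $\sigma$ and the point $x_0$ do not depend on $n$.
\end{itemize}
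Let $\mathcal W$ be a two-sided standard Brownian motion. The next theorem is our main result.

\begin{theorem}\label{th:main}
Assume A1--A3 and $\delta\to0$. Then
\begin{align}
\frac{n(\hat\rho-1)^2}2(\hat\tau-\tau_0)&\stackrel{d}{\to}\arg\max_v\Big\{\mathcal W(v)-\frac{|v|}2\Big\},\label{lim1}\\
\frac{n(\hat\rho-1)^2}2(\check\tau-\tau_0)&\stackrel{d}{\to}\frac{\int v\,e^{\mathcal W(v)-|v|/2}\,\de v}{\int e^{\mathcal W(v)-|v|/2}\,\de v}.\label{lim2}
\end{align}
The same holds with $\delta=(\theta_2-\theta_1)/\theta_1$ in place of $\hat\rho-1$.
\end{theorem}

The normalization and the limit in \eqref{lim1} are those of Theorem 3.3 of De Gregorio and Iacus (2008), where $b$ and $\sigma$ are known. The normalization is observable and the limits are pivotal, so the theorem gives confidence intervals for $t^*$. The limit in \eqref{lim1} has variance $26$, and the one in \eqref{lim2} has the smaller variance $16\zeta(3)\approx19.2$; see Ibragimov and Has'minskii (1981) and Rubin and Song (1995).

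For a change of fixed size the limit is again that of least squares in an independent Gaussian sample with known variances.

\begin{theorem}\label{th:fixed}
Assume A1 and A3, let $\rho\ne1$ be fixed, and let $t^*$ be a sampling time. Then $\hat k-k_0\stackrel{d}{\to}\arg\min_{j\in\mathbb Z}\mathcal U(j)$, where $\mathcal U(0)=0$,
$$
\mathcal U(j)=\frac\delta2\sum_{i=1}^j\Big(\rho\mathcal Z_i^2-\frac{1+\rho}2\Big),\qquad
\mathcal U(-j)=\frac\delta2\sum_{i=1}^j\Big(\frac{1+\rho}2-\mathcal Z_{-i}^2\Big),\qquad j\ge1,
$$
and the $\mathcal Z_i$ are independent standard normal variables.
\end{theorem}

The size of the change is recovered at the parametric rate. Here A3 is not needed.

\begin{theorem}\label{th:rho}
Under A1 and A2, $\hat\rho-\rho=O_p(n^{-1/2})$.
\end{theorem}

\begin{remark}
Neither the rate in Theorem \ref{th:rate} nor condition A2 can be improved, by the classical two point argument. Take $b=0$, $\sigma=1$, $\theta_1=1$, $0<\delta\le1$, and two integer values of $n\tau_0$ in $[n/3,2n/3]$ at distance $d$. The Kullback--Leibler divergence of the law with the earlier change from the other is $d(\delta-\log(1+\delta))/2\le d\delta^2/4$. By the Bretagnolle--Huber inequality, under one of the two laws any estimator of $k_0$ errs by at least $d/2$ with probability at least $\frac14e^{-d\delta^2/4}$. Take $d$ of order $\min(\delta^{-2},n)$. In particular no estimator is uniformly consistent if $n\delta^2$ stays bounded.
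\end{remark}

\section{Estimation of the change point with locally bounded coefficients}\label{sec:loc}
Suppose now that $X$ takes values in an open interval $I$. We replace A1 by a local condition.
\begin{itemize}
\item[A4.] The bounds of A1 on $\theta_1,\theta_2,\tau_0$ hold, and $\sigma$ and $1/\sigma$ are bounded on compact subsets of $I$. For each $\epsilon>0$ there are a compact interval $I'\subset I$ and $K'<\infty$ such that, for large $n$,
$$P\big(X_t\in I'\text{ and }|b_t|\le K'\text{ for all }t\le T\big)\ge1-\epsilon .$$
\end{itemize}
The last requirement holds, for instance, if $I=\mathbb R$, $b_t=b(X_t)$, and the fixed functions $b,\sigma$ have linear growth. It also holds if they are continuously differentiable, $\theta_1,\theta_2\to\theta_0$, and the solution with $\theta\equiv\theta_0$ does not leave $I$.

\begin{theorem}\label{th:loc}
Under A2--A4 we have $n\delta^2(\hat\tau-\tau_0)=O_p(1)$ and $\hat\rho-\rho=O_p(n^{-1/2})$. Theorems \ref{th:main} and \ref{th:fixed} remain true with A4 in place of A1.
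\end{theorem}

\section{Appendix}
The main difficulty is that the weights in the cross products depend on the future of the path, so that these are not martingales. Lemmas \ref{l:max}--\ref{l:cross} deal with this through reversibility. Proposition \ref{prop} then reduces $U$ to a Gaussian criterion, to which the usual argmax argument applies, as in Bai (1994).

We assume A1. The letter $C$ denotes constants depending only on $K$ and $T$.

\subsection*{Preliminaries}
The process $\beta_t=b_t/(\sqrt{\theta(t)}\sigma(X_t))$ is bounded. By Girsanov's theorem and the Cauchy--Schwarz inequality, there is a probability $Q$ under which $W^Q=W+\int_0^\cdot\beta_t\de t$ is a Brownian motion, and
\begin{equation}\label{contig}
P(\mathcal A)\le C\,Q(\mathcal A)^{1/2}\quad\text{for all events }\mathcal A .
\end{equation}
Until the last step of the proof of Proposition \ref{prop}, $E$, $O_p$ and $o_p$ refer to $Q$. Let $(\mathcal F_t)$ be the completed filtration of $Y$, and put
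$$
a(y)=\sigma^2(y\sqrt{\Delta_n}),\qquad\kappa(t)=\theta(t\Delta_n),\qquad\kappa_i=\int_{i-1}^i\kappa(t)\,\de t .
$$
Then $\de Y=\sqrt{a(Y)}\,\de\widetilde W$, where $\widetilde W_t=\Delta_n^{-1/2}\int_0^{t\Delta_n}\sqrt\theta\,\de W^Q$ and $\de\langle\widetilde W\rangle=\kappa\,\de t$. We have $\kappa_i=\theta_1$ for $i\le k_0$ and $\kappa_i=\theta_2$ for $i\ge k_0+2$, while $\kappa_{k_0+1}$ lies between these values.

We use the following classical facts. The equation $\de Y=\sqrt{a(Y)}\,\de W$ has a weak solution from every starting point, which is unique in law and strong Markov (Karatzas and Shreve, 1991, Sections 5.4--5.5). Its semigroup $\Pi_t$ is symmetric with respect to $\mu(\de x)=\de x/a(x)$ (It\^o and McKean, 1965, Section 4.11). Thus $\mu$ is invariant, and the $\Pi_t$ form a strongly continuous semigroup of nonnegative self-adjoint contractions of $L^2(\mu)$. Under $Q$ our process $Y$ is Markov, with transition operator $\Pi_{\int_u^t\kappa}$ from time $u$ to time $t$.

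After any fixed time $u$, the process $Y_{u+t}-Y_u$ is a Brownian motion run with a clock whose speed lies in $[K^{-2},K^2]$. Hence
\begin{equation}\label{mom}
E\Big[\sup_{t\le r}|Y_{u+t}-Y_u|^4\,\Big|\,\mathcal F_u\Big]\le Cr^2 .
\end{equation}
Brownian local time at a fixed positive time is continuous in space and positive at the starting point. By scaling we get the following property, whatever the starting point.
\begin{itemize}
\item[(L)] For each $\epsilon>0$ there is $\eta=\eta(\epsilon,K)>0$ such that, for all $u$ and $r$, with probability at least $1-\epsilon$ the occupation measure of $Y$ over $[u,u+r]$ has density at least $\eta\sqrt r$ on $[Y_u-\eta\sqrt r,Y_u+\eta\sqrt r]$.
\end{itemize}

The first lemma is a bound of the type of Nash (1958). We include a proof to show that the constant depends only on $K$.

\begin{lemma}\label{l:dens}
Given $\mathcal F_u$, the variable $Y_{u+t}$ has a density bounded by $Ct^{-1/2}$.
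\end{lemma}
\begin{proof}
Take independent diffusions with semigroup $\Pi$, started at $x$ and $y$. Their difference is a continuous martingale with quadratic variation at least $2t/K$. They therefore fail to meet by time $t$ with probability at most $C|x-y|t^{-1/2}$. By the strong Markov property, $\Pi_tf$ has Lipschitz constant at most $Ct^{-1/2}\sup|f|$.

Let $f\ge0$ be bounded and integrable, and put $M=\sup_{t\le t_0}\sqrt t\,\sup\Pi_tf<\infty$. For $t\le t_0$ the function $\Pi_tf=\Pi_{t/2}\Pi_{t/2}f$ has Lipschitz constant at most $CM/t$. By invariance of $\mu$, its integral is at most $C\int f$. The squared supremum of a nonnegative function is at most its Lipschitz constant times its integral. Hence $M^2\le CM\int f$, that is, $M\le C\int f$.
\end{proof}

For $f\in L^2$, the It\^o--Tanaka and occupation time formulas give
$$
\xi_i[f]:=V_i[f]-\int_{i-1}^if(Y_t)\,\de\langle Y\rangle_t=2\int_{i-1}^i\Big(\int_{Y_{i-1}}^{Y_t}f(y)\,\de y\Big)\de Y_t ,
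$$
so the $\xi_i[f]$ are martingale differences. Let $\bar a(x)=1/\mu(c(x))\in[K^{-1},K]$. For a step function $f\in L^2$ and $r\ge1$ define
$$
R_i[f]=V_i[f]-\kappa_i(\bar af)(Y_{i-1}),\qquad
\|f\|_r^2=\sum_{\nu=1}^2\sum_{j\ge0}\Big(1-\frac1{2r}\Big)^j\langle f,\Pi_{j\theta_\nu}f\rangle_\mu .
$$
All terms of the series are nonnegative. So $\|\cdot\|_r$ is a Hilbert norm, it increases with $r$, and $\|f\|\le C\|f\|_r$. By Lemma \ref{l:dens}, for every cell $c$,
\begin{equation}\label{diag}
\|1_c\|_r^2\le C+C\sum_{j\ge1}\Big(1-\frac1{2r}\Big)^jj^{-1/2}\le C\sqrt r .
\end{equation}

Part (a) of the next lemma rests on the resolvent method of Kipnis and Varadhan (1986) and on the forward-backward martingales of Lyons and Zheng (1988). For stationary processes and without the maximum, part (b) is in Altmeyer and Chorowski (2018).

\begin{lemma}\label{l:max}
Let $0\le p\le u<u+r\le n$ be integers and let $f$ be an $\mathcal F_p$-measurable element of $L^2$. Put $\mathcal M_{u,r}=\max_{u<j\le k\le u+r}|\sum_{i=j}^kv_i|$. Then
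\begin{equation}\label{max}
E[\mathcal M_{u,r}^2\mid\mathcal F_p]\le\frac{Cr\,\Gamma}{\sqrt{u-p+r}}
\end{equation}
in each of the following cases, with $\Gamma=\|f\|_r^2$ in (a) and $\Gamma=\|f\|^2$ in (b)--(e):
\begin{itemize}
\item[(a)] $v_i=f(Y_{i-1})$, where $f$ is a step function;
\item[(b)] $v_i=f(Y_{i-1})-\int_{i-1}^if(Y_t)\,\de t$, where $f$ is a step function;
\item[(c)] $v_i=\xi_i[f]$;
\item[(d)] $v_i=V_i[f]$, where $f$ has integral zero over every cell;
\item[(e)] $v_i=R_i[f]$, where $f$ is a step function.
\end{itemize}
\end{lemma}
\begin{proof}
By conditioning we may take $f$ deterministic.

{\it Step 1.} Let $\kappa\equiv\theta\in\{\theta_1,\theta_2\}$, and let $E_\mu$ denote integration with $Y_0$ distributed according to the $\sigma$-finite measure $\mu$. The process is then stationary and reversible. Doob's inequality remains valid, as one sees by conditioning on $Y_0$. We show that
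\begin{equation}\label{stat}
E_\mu\mathcal M_{0,r}^2\le Cr\,\Gamma .
\end{equation}

(a) Let $f\in L^2$ be any bounded function. Put $\gamma=1-1/(2r)$, $\Pi=\Pi_\theta$, $\psi=\sum_{j\ge0}\gamma^j\Pi^jf$ and $\varphi=\psi-\Pi\psi$. Then
$$
f=(1-\gamma)\psi+\gamma\varphi,\qquad
\langle f,\psi\rangle_\mu=(1-\gamma)\|\psi\|_\mu^2+\gamma\langle\psi,\varphi\rangle_\mu ,
$$
and both terms of the last sum are nonnegative. The part $(1-\gamma)\psi$ of $f$ contributes at most $r^2(1-\gamma)^2\|\psi\|_\mu^2\le r\langle f,\psi\rangle_\mu$. For the other part let $d_i=\psi(Y_i)-\Pi\psi(Y_{i-1})$ and $d_i^*=\psi(Y_{i-1})-\Pi\psi(Y_i)$, so that
$$
2\sum_{i=0}^k\varphi(Y_i)=\varphi(Y_0)+\varphi(Y_k)+\sum_{i=1}^k(d_i+d_i^*).
$$
The $d_i$ are martingale differences, and $(d_r^*,\dots,d_1^*)$ has the law of $(d_1,\dots,d_r)$. Moreover
$$
E_\mu d_1^2+\|\varphi\|_\mu^2=2\langle\psi,\varphi\rangle_\mu\le4\langle f,\psi\rangle_\mu,\qquad E_\mu\max_{k<r}\varphi(Y_k)^2\le r\|\varphi\|_\mu^2 .
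$$
Doob's inequality now gives
\begin{equation}\label{KV}
E_\mu\mathcal M_{0,r}^2\le Cr\,\langle f,(1-\gamma\Pi)^{-1}f\rangle_\mu .
\end{equation}

(b) Let $\tilde f=f-\int_0^1\Pi_{\theta t}f\,\de t$. The variables $v_i-\tilde f(Y_{i-1})$ are martingale differences with second moment at most $\|f\|_\mu^2$. For $z\in[0,1]$ we have $0\le1-\int_0^1z^t\de t\le1-z\le1-\gamma z\le1$. The spectral theorem therefore gives $\langle\tilde f,(1-\gamma\Pi)^{-1}\tilde f\rangle_\mu\le\|f\|_\mu^2$. Apply \eqref{KV} to $\tilde f$.

(c) Let $Y^*=\sup_{t\le r}|Y_t-Y_0|$. By \eqref{mom}, $E_x[Y^*;Y^*\ge z]\le C\min(\sqrt r,r^2z^{-3})$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{prim}
E_\mu\sup_{t\le r}\Big(\int_{Y_0}^{Y_t}f\Big)^2\le\iint f(y)^2E_x[Y^*;Y^*\ge|y-x|]\,\mu(\de x)\,\de y\le Cr\|f\|^2 .
\end{equation}
Taking $r=1$ gives $E_\mu\xi_1[f]^2\le C\|f\|^2$, and Doob's inequality applies.

(d) The function $F(x)=\int_0^xf$ vanishes at the integers. So $|F|\le\|f1_c\|$ on each cell $c$, and $\|F\|\le\|f\|$. By the It\^o--Tanaka formula,
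$$
\sum_{i=1}^kV_i[f]=\sum_{i=1}^k\xi_i[f]+2\int_{Y_0}^{Y_k}F(y)\,\de y-2\int_0^kF(Y_t)\,\de Y_t .
$$
Bound the three terms by (c), by \eqref{prim} for $F$, and by Doob's inequality.

(e) The function $f(1-\bar a/a)$ has integral zero over every cell, by the definition of $\bar a$. Apply (d), (c) and (b) to the three terms of
$$
R_i[f]=V_i[f(1-\bar a/a)]+\xi_i[f\bar a/a]-\theta\Big\{(\bar af)(Y_{i-1})-\int_{i-1}^i(\bar af)(Y_t)\,\de t\Big\}.
$$

{\it Step 2.} Return to the actual $\kappa$. For a single index $i$, including $i=k_0+1$, the function $e(x)=E[v_i^2\mid Y_{i-1}=x]$ satisfies in all five cases
\begin{equation}\label{single}
\sup e\le C\|f\|^2,\qquad\int e\,\de\mu\le C\|f\|^2 .
\end{equation}
For the first bound use \eqref{mom}, the inequalities $|\int_x^yf|\le\|f\||y-x|^{1/2}$ and $|V_i[f]|\le2\|f\||Y_i-Y_{i-1}|^{3/2}$, and $\sup|f|\le\|f\|$ for step functions. The second follows from the definition of $\xi_i$, the invariance of $\mu$, and \eqref{prim}, whose proof used only \eqref{mom}.

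Let $u>p$. Split $(u,u+r]$ into the indices below, equal to and above $k_0+1$. At the starting time of each piece, the conditional law of $Y$ is at most $C(u-p)^{-1/2}\mu$ by Lemma \ref{l:dens}. So \eqref{stat} and \eqref{single} give
\begin{equation}\label{gap}
E[\mathcal M_{u,r}^2\mid\mathcal F_p]\le Cr(u-p)^{-1/2}\Gamma .
\end{equation}
This proves \eqref{max} when $u-p\ge r$. If $0\le u-p<r$, intersect $(u,u+r]$ with $\{p+1\}$ and with the sets $(p+2^j,p+2^{j+1}]$, $1\le 2^j\le2r$. By \eqref{single}, \eqref{gap} and Minkowski's inequality, the conditional $L^2$ norm of $\mathcal M_{u,r}$ is at most $C\Gamma^{1/2}(1+\sum_j2^{j/4})\le Cr^{1/4}\Gamma^{1/2}$.
\end{proof}

For a set $A$ of indices define the step functions
$$
R_A(x)=\sum_{j\in A}R_j[1_{c(x)}],\qquad O_A(x)=\sum_{j\in A}\int_{j-1}^j1_{c(x)}(Y_t)\,\de t .
$$
By construction,
\begin{equation}\label{SA}
S_A=R_A+\bar a\sum_{j\in A}\kappa_jN_{\{j\}} .
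\end{equation}

\begin{lemma}\label{l:norms}
For $A=(u,u+m]$ and $r\ge1$,
$$
E\|N_A\|^2\le Cm^{3/2},\qquad E\|N_A-O_A\|\le Cm^{1/2},\qquad E\|R_A\|_r\le Cm^{1/2}r^{1/4}.
$$
\end{lemma}
\begin{proof}
The quantity $\|N_A\|^2$ counts the pairs $i,j\in A$ with $c(Y_{i-1})=c(Y_{j-1})$. By Lemma \ref{l:dens} its mean is at most $m+C\sum_{i<j}(j-i)^{-1/2}\le Cm^{3/2}$.

For the other bounds condition on $\mathcal F_u$. Divide the line into consecutive blocks $J_\nu$, $\nu\in\mathbb Z$, of $\lceil\sqrt m\rceil$ cells each, with $Y_u\in J_0$. For every step function $f$ we have $\langle f,R_A\rangle=\sum_{j\in A}R_j[f]$, so Lemma \ref{l:max}(e) gives $E\langle f,R_A\rangle^2\le C\sqrt m\|f\|^2$. Thus the matrix $\mathsf C$ of second moments of the values of $R_A$ on the cells of $J_\nu$ has operator norm at most $C\sqrt m$. Let $\mathsf G$ be the Gram matrix of the indicators of these cells for $\|\cdot\|_r$. By \eqref{diag},
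$$
E\|R_A1_{J_\nu}\|_r^2={\rm tr}(\mathsf C\mathsf G)\le C\sqrt m\;{\rm tr}\,\mathsf G\le Cm\sqrt r .
$$
Now $R_A1_{J_\nu}=0$ unless $Y$ visits $J_\nu$ during $[u,u+m]$, and by \eqref{mom} this has probability at most $C(1+|\nu|)^{-4}$. Cauchy--Schwarz gives $E\|R_A1_{J_\nu}\|_r\le Cm^{1/2}r^{1/4}(1+|\nu|)^{-2}$, and we sum over $\nu$. The same argument, with Lemma \ref{l:max}(b) and $\mathsf G$ the identity, bounds $E\|N_A-O_A\|$.
\end{proof}

\begin{lemma}\label{l:cross}
(i) Let $A$ and $B$ be intervals of at most $r$ indices each, with $\max A<\min B$. Then
$$
E|\langle N_A,R_B\rangle|+E|\langle R_A,N_B\rangle|+E|\langle N_A,N_B-O_B\rangle|\le Cr .
$$
(ii) For each $\epsilon>0$ there is $\eta_0=\eta_0(\epsilon,K)>0$ with the following property. If $A\supset(u-r,u-s]$ and $B\supset(u,u+r]$, where $s\ge0$, $r\to\infty$ and $s/r\to0$, then
$$\liminf Q\big(\langle N_A,N_B\rangle\ge\eta_0r^{3/2}\big)\ge1-\epsilon .$$
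\end{lemma}
\begin{proof}
(i) Condition on $\mathcal F_{\max A}$. By parts (e), (a) and (b) of Lemma \ref{l:max}, the left side is at most $Cr^{1/4}E(\|N_A\|+\|R_A\|_r)$. Now use Lemma \ref{l:norms}.

(ii) We may assume that the inclusions are equalities. Take $\eta$ from (L) for $\epsilon/2$. By \eqref{mom} there is $\eta'\in(0,1)$, depending only on $\epsilon$ and $K$, such that with probability at least $1-\epsilon/2$ we have $|Y_t-Y_u|\le\eta\sqrt r/2$ on $[u-\eta'r,u]$. When this event and that of (L) occur and $r$ is large,
$$
\langle N_A,O_B\rangle=\sum_{j\in A}O_B(Y_{j-1})\ge(\eta'r-s-1)\,\eta\sqrt r .
$$
By (i), replacing $O_B$ by $N_B$ costs $O_p(r)$. Take $\eta_0=\eta\eta'/2$.
\end{proof}

\subsection*{The window and the criterion}
From now on A2 holds. Define $q_n\to\infty$ by $32^{q_n}=\sqrt n|\delta|$. Since $4^{-q}n/2\le l_q\le4^{-q}n$,
\begin{equation}\label{scale}
2^{-1/2}\,32^{q_n-q}\le16^{-q}|\delta|\sqrt{l_q}\le32^{q_n-q}.
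\end{equation}

\begin{lemma}\label{l:window}
For each $\epsilon>0$ there is $M_0$ such that, for large $n$, with probability at least $1-\epsilon$ the index $\hat q$ exists, $|\hat q-q_n|\le M_0$, and $p+2l\le k_0<p+5l$.
\end{lemma}
\begin{proof}
With $A$ and $B$ as in the definition of $D_{q,k}$, let
$$
G_{q,k}=\sum_{j\in A}\sum_{i\in B}(\kappa_i-\kappa_j)\,\bar a(Y_{i-1})\,1\{c(Y_{j-1})=c(Y_{i-1})\}.
$$
By \eqref{SA}, $D_{q,k}-G_{q,k}=\langle N_A,R_B\rangle-\langle R_A,N_B\rangle$. Its mean absolute value is at most $Cl_q$ by Lemma \ref{l:cross}(i). There are at most $2\cdot8^q$ values of $k$. So for any fixed integer $M_0$, outside an event of probability at most $C2^{M_0-q_n}\to0$,
\begin{equation}\label{noise}
|D_{q,k}-G_{q,k}|\le\tfrac12\,16^ql_q\quad\text{for all }q\ge q_n-M_0\text{ and all }k .
\end{equation}

Next, $G_{q,k}=0$ unless $k-l_q\le k_0<k+l_q$. Hence $\max_k|G_{q,k}|\le C|\delta|\,\|N_{A^*}\|^2$, where $A^*=(k_0-2l_q,k_0+2l_q]\cap(0,n]$. This bound has mean at most $C|\delta|l_q^{3/2}$. By \eqref{scale}, outside an event of probability $C32^{-M_0}$ we have $\max_k|G_{q,k}|\le\frac12 16^ql_q$ for all $q>q_n+M_0$. Together with \eqref{noise}, this shows that the threshold is not exceeded at any such $q$.

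Now take $q=\lceil q_n\rceil-M_0$, and let $k$ be the least multiple of $s_q$ exceeding $k_0$. This pair is allowed for large $n$, since $8^{q_n}\le Cn^{3/10}$ and $l_q/n\to0$. All terms of $G_{q,k}$ have the same sign, and $\kappa_i-\kappa_j=\theta_1\delta$ when $j\le k-s_q$ and $i>k$. Also $l_q\to\infty$ and $s_q/l_q\to0$. By Lemma \ref{l:cross}(ii), for large $n$, with probability at least $1-\epsilon/2$,
$$
|G_{q,k}|\ge K^{-2}\eta_0|\delta|\,l_q^{3/2},
$$
where $\eta_0$ does not depend on $M_0$. By \eqref{scale} this exceeds $2\cdot16^ql_q$ if $M_0$ is large. By \eqref{noise} the threshold is then exceeded at $q$.

On the intersection of these events $|\hat q-q_n|\le M_0$, and $G_{\hat q,\tilde k}\ne0$ by \eqref{noise}. So $\tilde k-l\le k_0<\tilde k+l$. Finally, $p+3l\le\tilde k<p+4l$.
\end{proof}

Since $p$ is a multiple of $l$, the lemma leaves at most $3(2M_0+1)$ possible values of $(\hat q,p)$. This lets us use Le Cam's device of treating a discretized preliminary estimate as nonrandom. Call a deterministic sequence $(q,p)$, with $l=l_q$, {\it admissible} if $q-q_n$ is bounded and $p+2l\le k_0<p+5l$. For such a sequence
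\begin{equation}\label{adm}
l/n\to0,\qquad l\delta^2\to\infty,\qquad p/n-\tau_0\to0 .
\end{equation}

\begin{lemma}\label{l:lt}
Let $(q,p)$ be admissible. Let $\Lambda(x)$ be the semimartingale local time of $Y$ at level $x$ and time $p$, and let $\lambda=\Lambda(Y_p)$. Then $\sqrt n/\lambda=O_p(1)$ and, for every $L>0$,
$$
\sup_{|x-Y_p|\le L\sqrt l+1}|\Lambda(x)/\lambda-1|=o_p(1).
$$
\end{lemma}
\begin{proof}
The occupation time formula and the continuity of $\Lambda$ give
$$
K^2\lambda\ge\lambda':=\liminf_{j\to\infty}\frac j2\int_{p/2}^p1\{|Y_t-Y_p|<1/j\}\,\de t .
$$
By Lemma \ref{l:dens}, the law of $(Y_t)_{p/2\le t\le p}$ is at most $Cn^{-1/2}$ times the law of the process with $\kappa\equiv\theta_1$ started from $\mu$. The latter is invariant under time reversal. Restrict to the event $|Y_p-Y_0|\le M\sqrt n$, reverse time, and apply (L) from each starting point in this interval of length $2M\sqrt n$. With $\eta=\eta(\epsilon,K)$ we obtain
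$$
Q\big(\lambda'<\eta\sqrt{p/2}\big)\le CM^{-4}+CM\epsilon .
$$
Choosing first $M$ and then $\epsilon$ proves the first claim.

Next, $\Lambda(Y_0+\cdot)$ is the local time of a Brownian motion at a random time not exceeding $K^2n$. Brownian local time is a.s.\ uniformly continuous on $[0,K^2]\times\mathbb R$, and $l/n\to0$. By scaling, the oscillation of $\Lambda$ over distances at most $L\sqrt l+1$ is $o_p(\sqrt n)$.
\end{proof}

For a sequence $(v_i)$ write $\Sigma_kv_i=\sum_{i=k_0+1}^kv_i$ if $k\ge k_0$, and $\Sigma_kv_i=-\sum_{i=k+1}^{k_0}v_i$ if $k<k_0$. Let
$$
Z_i=\frac1{\sqrt{\theta_1\Delta_n}}\int_{t_{i-1}}^{t_i}\sqrt{\theta(t)}\,\de W_t,\qquad U^\circ(k)=\frac\delta2\,\Sigma_k\Big(Z_i^2-\frac{1+\rho}2\Big).
$$
Under $P$ the $Z_i$ are independent centred normal variables with variances $\kappa_i/\theta_1$.

\begin{proposition}\label{prop}
Assume A1 and A2. The following statements hold under $P$.
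\begin{itemize}
\item[(i)] $\hat\rho-\rho=O_p(n^{-1/2})$.
\item[(ii)] For each $\epsilon>0$ there is $M$ such that, for large $n$, with probability at least $1-\epsilon$,
$$U(k)-U(k_0)\ge\delta^2|k-k_0|/8$$
for all $k\in[p+l,p+6l]$ with $|k-k_0|\ge M\delta^{-2}$.
\item[(iii)] If A3 also holds, then for every $M$,
$$\max_{|k-k_0|\le M\delta^{-2}}|U(k)-U(k_0)-U^\circ(k)|=o_p(1).$$
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{l:window}, \eqref{contig} and a union bound, it suffices to treat one admissible sequence $(q,p)$. Let $A=(0,p]$ and $B=(p+6l,n]$. We work under $Q$ until Step 5.

{\it Step 1: the ratio.} Put $\Xi=\langle\bar aN_A,N_B\rangle$. By \eqref{SA} and Lemma \ref{l:cross}(i),
$$
\langle N_A,S_B\rangle=\theta_2\Xi+O_p(n),\qquad\langle S_A,N_B\rangle=\theta_1\Xi+O_p(n).
$$
Lemma \ref{l:cross}(ii), with $u=p+6l$, $s=6l$ and $r=\lfloor n/(2K)\rfloor$, gives $n^{3/2}/\Xi=O_p(1)$. This proves (i). By A2 it follows that $\hat\rho-1=\delta(1+o_p(1))$.

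{\it Step 2: an expansion of $U$.} Fix $L>0$, and let $J$ be the union of the cells meeting $[Y_p-L\sqrt l,Y_p+L\sqrt l]$. Let $\Omega_L$ be the event that $Y$ stays in $J$ during $[p,p+6l]$. By \eqref{mom}, $Q(\Omega_L^c)\le CL^{-4}$. As $L$ is arbitrary, we may argue on $\Omega_L$.

Define the $\mathcal F_p$-measurable step functions
$$
f=\frac{\theta_1}\lambda N_A1_J,\qquad g=\frac{\theta_1}\lambda R_A,
$$
$$
f_1=\Big(\frac{\theta_1\bar aO_A}\lambda-1\Big)1_J,\qquad f_2=\frac{\theta_1\bar a}\lambda(N_A-O_A)1_J ,
$$
so that $\bar af=1_J+f_1+f_2$. By the occupation time formula, $\theta_1(\bar aO_A)(x)=\int_{c(x)}\Lambda\,\de\mu/\mu(c(x))$, which is an average of $\Lambda$ over $c(x)$. Lemmas \ref{l:norms} and \ref{l:lt} therefore give
\begin{equation}\label{sizes}
\sup|f_1|=o_p(1),\quad\|f_2\|=O_p(1),\quad\|f\|^2=O_p(\sqrt l),\quad\|g\|_r^2=O_p(\sqrt r),
\end{equation}
the last for any deterministic sequence $r\ge1$.

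Below, $k$ ranges over $[p+l,p+6l]$ and $i$ over $(p+l,p+6l]$. In each case of Lemma \ref{l:max},
\begin{equation}\label{loc}
E\Big[\max_{|k-k_0|\le r}|\Sigma_kv_i|^2\,\Big|\,\mathcal F_p\Big]\le Cr\,l^{-1/2}\,\Gamma .
\end{equation}
Put $\mathcal H_r(v_i)=\max_k|\Sigma_kv_i|/(|k-k_0|\vee r)$. Applying \eqref{loc} at $r,2r,4r,\dots$ and summing gives $E[\mathcal H_r(v_i)^2\mid\mathcal F_p]\le Cr^{-1}l^{-1/2}\Gamma$, where in case (a) we use the norm $\|\cdot\|_{5l}$. By \eqref{sizes}, there is a variable $\alpha_n=O_p(1)$, not depending on $r$, such that
\begin{equation}\label{HR}
E\big[\mathcal H_r(R_i[f])^2+\mathcal H_r(g(Y_{i-1}))^2\mid\mathcal F_p\big]\le\alpha_n/r .
\end{equation}
Let $h_i=(f_1+f_2)(Y_{i-1})$. By Lemma \ref{l:dens}, $E[|f_2(Y_{i-1})|\mid\mathcal F_p]\le Cl^{-1/4}\|f_2\|$. Hence
\begin{equation}\label{h}
\mathcal H_1(|h_i|)\le\sup|f_1|+\sum_i\frac{|f_2(Y_{i-1})|}{|i-k_0|\vee1}=o_p(1)+O_p(l^{-1/4}\log l)=o_p(1).
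\end{equation}

On $\Omega_L$ we have the identities
$$
\frac{\theta_1}\lambda V_i[N_A]=\kappa_i(1+h_i)+R_i[f],\qquad\frac{\theta_1}\lambda w_i=\theta_1(1+h_i)+g(Y_{i-1}).
$$
The second one, with \eqref{h} and \eqref{HR} for $r=l$, shows that $\bar w/\lambda=1+o_p(1)$. Put $\bar\theta=(\theta_1+\theta_2)/2$. We insert both identities in \eqref{U}, and use Step 1, \eqref{h} and $|\kappa_i-\bar\theta|\le C|\delta|$. This yields
\begin{equation}\label{exp}
\begin{aligned}
U(k)-U(k_0)=(1+o_p(1))\frac\delta{2\theta_1}\Big\{&\Sigma_k(\kappa_i-\bar\theta)+\Sigma_kR_i[f]\\
&-\frac{1+\hat\rho}2\,\Sigma_kg(Y_{i-1})+o_p(|\delta|)\,|k-k_0|\Big\},
\end{aligned}
\end{equation}
where the $o_p$ terms are uniform in $k$.

{\it Step 3: proof of (ii).} From the values of $\kappa_i$,
$$
\frac\delta{2\theta_1}\Sigma_k(\kappa_i-\bar\theta)\ge\frac{\delta^2}4\big(|k-k_0|-2\big).
$$
Take $r=\lceil M\delta^{-2}\rceil$, and note that $r\ge MK^{-4}$. For all $x,y>0$, \eqref{HR} gives
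$$
Q\big(\mathcal H_r(R_i[f])+\mathcal H_r(g(Y_{i-1}))>x|\delta|\big)\le Q(\alpha_n>y)+\frac{2y}{x^2M}.
$$
Choose $x$ small in terms of $K$, then $y$ large, then $M$ large. Statement (ii) follows from \eqref{exp}.

{\it Step 4: the local approximation.} Assume A3 and fix $M$. By \eqref{adm}, $r=\lceil M\delta^{-2}\rceil=o(l)$, so $U(k)$ is defined for $|k-k_0|\le r$. Call $(v_i)$ {\it negligible} if $\max_{|k-k_0|\le r}|\Sigma_kv_i|=o_p(\sqrt r)$. By \eqref{loc} this holds whenever $\Gamma=o_p(\sqrt l)$. In particular $g(Y_{i-1})$ is negligible, by \eqref{sizes}.

Let $a_*=a(Y_p)$. We claim that, for every $L$,
\begin{equation}\label{leb}
E\|(a-a_*)1_J\|^2=o(\sqrt l).
\end{equation}
Put $z=L\sqrt l+1$, and let $\phi_n(x)$ be the average of $(\sigma^2(y)-\sigma^2(x))^2$ over $|y-x|\le z\sqrt{\Delta_n}$. Then $\|(a-a_*)1_J\|^2\le2z\,\phi_n(X_{t_p})$. Since $z\sqrt{\Delta_n}\to0$, Lebesgue's differentiation theorem shows that $\phi_n\to0$ almost everywhere, and $\phi_n$ is bounded. The variables $X_{t_p}$ are tight and, by Lemma \ref{l:dens}, have uniformly bounded densities. This proves \eqref{leb}.

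Let $\zeta_i=\widetilde W_i-\widetilde W_{i-1}$. On $\Omega_L$ we have $\int_{i-1}^i(1_J/a)(Y_t)\,\de\langle Y\rangle_t=\kappa_i$, and therefore
\begin{equation}\label{four}
\begin{aligned}
R_i[f]-(\zeta_i^2-\kappa_i)={}&R_i[(f_1+f_2)/\bar a]+V_i[(1/\bar a-1/a)1_J]\\
&+\xi_i[(1/a-1/a_*)1_J]+\chi_i ,
\end{aligned}
\end{equation}
where
$$
\chi_i=\frac2{a_*}\int_{i-1}^i(Y_t-Y_{i-1})\,\de Y_t-2\int_{i-1}^i(\widetilde W_t-\widetilde W_{i-1})\,\de\widetilde W_t .
$$
The first term on the right of \eqref{four} is negligible by \eqref{sizes}, and the third by \eqref{leb}. For the second, note that $1/\bar a$ is the cellwise Lebesgue average of $1/a$. So $(1/\bar a-1/a)1_J$ has integral zero over every cell, and its norm is at most $\|(1/a-1/a_*)1_J\|$. This term is thus negligible by case (d) and \eqref{leb}.

The $\chi_i$ are martingale differences. After time $p$ we have $\de Y/\sqrt{a_*}-\de\widetilde W=(\sqrt{a(Y)/a_*}-1)\,\de\widetilde W$. The It\^o isometry and Cauchy--Schwarz then give
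$$
E\chi_i^2\le C\sqrt{\omega_n},\qquad\omega_n=\sup_{p+l\le t\le p+6l}E(a(Y_t)-a_*)^2 .
$$
By Lemma \ref{l:dens}, $\omega_n\le CL^{-4}+Cl^{-1/2}E\|(a-a_*)1_J\|^2$ for every $L$, so $\omega_n\to0$. By Doob's inequality $(\chi_i)$ is negligible.

Since $|\delta|\sqrt r$ is bounded, \eqref{exp} now gives, uniformly in $|k-k_0|\le r$,
\begin{equation}\label{Qapprox}
U(k)-U(k_0)=\frac\delta{2\theta_1}\Sigma_k(\zeta_i^2-\bar\theta)+o_p(1).
\end{equation}
The factor $1+o_p(1)$ has been absorbed because the leading term is uniformly $O_p(1)$, again by Doob's inequality.

{\it Step 5: return to $P$.} By \eqref{contig}, statements (i), (ii) and \eqref{Qapprox} hold under $P$ as well. As $\beta$ is bounded, $|\zeta_i-\sqrt{\theta_1}Z_i|\le Cn^{-1/2}$. Replacing $\zeta_i^2$ by $\theta_1Z_i^2$ in \eqref{Qapprox} therefore costs $O_p(|\delta|rn^{-1/2})$, which is $o_p(1)$ by A2. This proves (iii).
\end{proof}

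\subsection*{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{th:rate}]
Along any sequence of models satisfying A1 and A2, Proposition \ref{prop}(ii) and $U(\hat k)\le U(k_0)$ give $\delta^2(\hat k-k_0)=O_p(1)$. Hence $n\delta^2(\hat\tau-\tau_0)=O_p(1)$.

If the theorem failed, there would be $\epsilon>0$, numbers $M_j\to\infty$, sample sizes $n_j$ and models in $\mathcal C_K$ with $P(n_j\delta_j^2|\hat\tau-\tau_0|>M_j)\ge\epsilon$. Since $|\hat\tau-\tau_0|\le1$, this forces $n_j\delta_j^2\to\infty$, and so $n_j\to\infty$. Thus A2 holds along this sequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Donsker's theorem, $v\mapsto U^\circ(k_0+\lfloor2v/\delta^2\rfloor)$ converges in law to $|v|/2-\mathcal W(v)$, uniformly on compact sets. By Proposition \ref{prop}(iii), so does $U(k_0+\lfloor2v/\delta^2\rfloor)-U(k_0)$. The limit is continuous and has a.s.\ a unique minimizer, and $\delta^2(\hat k-k_0)/2$ is a tight sequence of minimizers. Under these conditions the minimizers converge in law (van der Vaart and Wellner, 1996, Theorem 3.2.2).

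Next, $\delta^2(n\check\tau-k_0)/2$ is the ratio of the Riemann sums of $ve^{U(k_0)-U(k)}$ and $e^{U(k_0)-U(k)}$ on the grid $v=\delta^2(k-k_0)/2$. On every compact interval the two sums converge jointly in law to the corresponding integrals. By Proposition \ref{prop}(ii), with probability at least $1-\epsilon$ both summands are bounded by $(1+|v|)e^{-|v|/4}$ for $|v|\ge M/2$. Hence the full sums converge jointly, and the limit of the denominator is positive.

Finally $\delta^2(n\tau_0-k_0)\to0$, and $(\hat\rho-1)/\delta\to1$ in probability. This gives \eqref{lim1} and \eqref{lim2} with either normalization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Here $\kappa_{k_0+1}=\theta_2$, so on any fixed finite set of integers $U^\circ(k_0+\cdot)$ has the law of $\mathcal U$ for large $n$. The walk $\mathcal U$ has continuous step distributions, with drift $\delta^2/4$ in both directions. It therefore has a.s.\ a unique minimizer. Conclude as before from Proposition \ref{prop}(iii) and the tightness of $\hat k-k_0$.
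\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rho}]
This is Proposition \ref{prop}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loc}]
Given $\epsilon\in(0,1)$, take $I'$ and $K'$ from A4, and define the stopping time $\varsigma=\inf\{t:X_t\notin I'\text{ or }|b_t|>K'\}\wedge T$. Let $\tilde\sigma=\sigma$ on $I'$ and $\tilde\sigma=1$ elsewhere. On an extension of the probability space, continue $X$ after $\varsigma$ as a weak solution with zero drift and diffusion coefficient $\sqrt{\theta(t)}\,\tilde\sigma$. The new process satisfies A3, and A1 with a larger constant independent of $n$. For large $n$ it coincides with $X$ on $[0,T]$ with probability at least $1-\epsilon$, and then the estimators coincide too. Apply the previous theorems and let $\epsilon\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{} Altmeyer, R., Chorowski, J. (2018). Estimation error for occupation time functionals of stationary Markov processes. {\it Stochastic Process. Appl.} 128, 1830--1848.
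\bibitem{} Bai, J. (1994). Least squares estimation of a shift in linear processes. {\it J. Time Ser. Anal.} 15, 453--472.
\bibitem{} Bibinger, M., Jirak, M., Vetter, M. (2017). Nonparametric change-point analysis of volatility. {\it Ann. Statist.} 45, 1542--1578.
\bibitem{} Chen, G., Choi, Y.K., Zhou, Y. (2005). Nonparametric estimation of structural change points in volatility models for time series. {\it J. Econometrics} 126, 79--114.
\bibitem{} Cs\"org\H{o}, M., Horv\'ath, L. (1997). {\it Limit Theorems in Change-Point Analysis}. Wiley.
\bibitem{} De Gregorio, A., Iacus, S.M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. {\it Comm. Statist. Theory Methods} 37, 2342--2357. Numbering as in arXiv:0709.2967.
\bibitem{} Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. {\it J. Appl. Probab.} 30, 790--804.
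\bibitem{} Iacus, S.M., Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. {\it Stochastic Process. Appl.} 122, 1068--1092.
\bibitem{} Ibragimov, I.A., Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{} Incl\'an, C., Tiao, G.C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. {\it J. Amer. Statist. Assoc.} 89, 913--923.
\bibitem{} It\^o, K., McKean, H.P. (1965). {\it Diffusion Processes and Their Sample Paths}. Springer.
\bibitem{} Karatzas, I., Shreve, S.E. (1991). {\it Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
\bibitem{} Kipnis, C., Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. {\it Comm. Math. Phys.} 104, 1--19.
\bibitem{} Lyons, T.J., Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. {\it Ast\'erisque} 157--158, 249--271.
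\bibitem{} Mantel, N., Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. {\it J. Natl. Cancer Inst.} 22, 719--748.
\bibitem{} Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. {\it Amer. J. Math.} 80, 931--954.
\bibitem{} Perkowski, N., Pr\"omel, D.J. (2015). Local times for typical price paths and pathwise Tanaka formulas. {\it Electron. J. Probab.} 20, no. 46.
\bibitem{} Rubin, H., Song, K.-S. (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. {\it Ann. Statist.} 23, 732--739.
\bibitem{} Tonaki, Y., Kaino, Y., Uchida, M. (2021). Estimation for change point of discretely observed ergodic diffusion processes. arXiv:2102.06871.
\bibitem{} van der Vaart, A.W., Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
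\end{thebibliography}

\end{document}
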